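# On the optimal uniform rate of relative error regression when a hidden time series drives both lifetimes and censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider right-censored lifetimes with $d$-dimensional covariates and finite follow-up, observed in an environment that is not recorded. Lifetime and censoring time are independent only given the covariate, the past and this environment. We suppose that their hazard rates and the conditional design density are bounded and $s$-Hölder in the covariate, and that this density is bounded below. We estimate the pooled conditional survival function and its relative error regression function. If one of the two hazards moves among a fixed number of unknown regimes, along a hidden path from a known list of $e^L$ paths, the uniform error is almost surely
$$O\Big(\big(\log n/n+L^2/n^2\big)^{s/(2s+d)}\Big).$$
The other hazard may change arbitrarily from one observation to the next. No mixing is required, and the estimator need not know which hazard is the simple one. For paths generated by binary linear recurrences this rate is minimax, even if both hazards are so restricted. Without covariates, the minimax rate for the survival probability at the end of follow-up is then $n^{-1/2}+L/n$.

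## 1 Introduction

Let $T>0$ be a lifetime and $X\in\mathbb R^d$ a covariate. Park and Stefanski (1998) showed that the best predictor of $T$ for the squared relative error is
$$m(x)=\mathbb E[T^{-1}\mid X=x]\,/\,\mathbb E[T^{-2}\mid X=x],$$
the relative error regression (RER) function.

For censored $\alpha$-mixing data, Cai (2001) studied the Kaplan–Meier estimator, while El Ghouch and Van Keilegom (2008) and Guessoum and Ould Saïd (2010) studied regression. Bouhadjera and Ould Saïd (2019) treated the RER function and asked how dependence enters the uniform rate. With mixing coefficients $O(k^{-\nu})$, $\nu>3$, they obtained a covariance term $(\log n/nh^{2d/\nu})^{1/2}$. This term is negligible beside the variance term $(\log n/nh^{d})^{1/2}$.

Their motivating example suggests a much larger effect. They attribute dependence between patients to unmeasured variables, such as the staff and equipment of a hospital. Such variables can also affect withdrawal from the study. Censoring is then informative, and Kaplan–Meier weights give inconsistent estimates. Mixing is no remedy, since even for independent observations the lifetime law is not identified (Tsiatis, 1975).

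Identification is usually restored by a known copula (Zheng and Klein, 1995), a parametric model (Czado and Van Keilegom, 2023), or an Archimedean copula with an excluded covariate (Tedesco, 2026). Finite hidden Markov models are also identifiable under rank conditions (Gassiat et al., 2016). The work closest to ours is in causal inference. Jiang et al. (2023) bound a causal effect when a discrete confounder has small entropy. Schur and Peters (2024) estimate a linear effect when a confounding time series is sparse in a known basis. These results do not give the nonparametric minimax rate under a hidden time series.

Here we determine, for bounded smooth hazards and a smooth design density bounded below, the term that such dependence adds to the uniform rate. It is governed by the description length of the **simpler** of the two sequences of hazards. Theorem 1 gives the upper bound for any prescribed way of describing these sequences. Theorem 2 gives a matching lower bound on explicit classes. On these classes, the rate of Stone (1982) survives exactly when one of the two hidden paths can be described with $O(\sqrt{n\log n})$ bits, whatever $s$ and $d$ are. Theorem 3 treats the case without covariates.

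We use the doubly robust response of Robins and Rotnitzky (1992) and Rubin and van der Laan (2007), with a second smoothing stage as in Kennedy (2023). Its bias is normally bounded by the product of the errors made on the two hazards. This is too crude here, because one hazard cannot be estimated at all. Instead we choose the working hazards sequentially so that the biases cancel, by the defensive forecasting method of Vovk et al. (2005). For independent data, the idea that calibration can compensate for one poorly estimated nuisance function appears in Benkeser et al. (2017), Bradic et al. (2019) and van der Laan et al. (2024). The lower bound combines Tsiatis's construction with the soft covering idea of Wyner (1975) and the small-bias sequences of Alon et al. (1992).

Section 2 presents the model and the estimator, and Section 3 the hypotheses and results. Section 4 gives examples. The proofs are in Section 5.

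## 2 Presentation of the model

Fix $0<\tau_0<\tau$, where $\tau$ is the end of follow-up. With censoring times $C_i$, we observe $O_i=(X_i,Y_i,\delta_i)$, $i=1,\dots,n$, where $n\ge3$ and
$$Y_i=T_i\wedge C_i\wedge\tau,\qquad \delta_i=\mathbf 1_{\{T_i=Y_i<\tau\}}.$$
Let $(\mathcal F_i)_{i\ge0}$ be a filtration to which $(O_i)$ is adapted. It may contain unobserved variables. For instance, $\mathcal F_0$ may contain the whole environment.

Given $\mathcal F_{i-1}$, let $f_i$ be the density of $X_i$. Given also $X_i=x$, let $\lambda_i^1(\cdot,x)$ and $\lambda_i^0(\cdot,x)$ be the hazard rates of $T_i$ and $C_i$. For $0\le t\le\tau$ put
$$S_i(t|x)=e^{-\int_0^t\lambda_i^1(u,x)du},\qquad r_n(t,x)=\frac1n\sum_{i=1}^nf_i(x)S_i(t|x),\qquad \bar S_n(t|x)=\frac{r_n(t,x)}{r_n(0,x)}.$$
Thus $\bar S_n$ is the conditional survival function of the pooled population. For a function $S$ with values in $[0,1]$, define
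$$\mu_\ell(S)=\tau_0^{-\ell}-\ell\int_{\tau_0}^\tau t^{-\ell-1}S(t)\,dt,\qquad m[S]=\frac{\mu_1(S)}{\mu_2(S)}.$$
If $S$ is the survival function of $T$, then $\mu_\ell(S)=\mathbb E[(T^*)^{-\ell}]$, where $T^*=(T\vee\tau_0)\wedge\tau$. Since $\tau^{-\ell}\le\mu_\ell\le\tau_0^{-\ell}$, the map $S\mapsto m[S]$ is Lipschitz for the uniform norm.

Our targets are $\bar S_n$ and its RER function $m_n(x)=m[\bar S_n(\cdot|x)]$. In the stationary case, $m$ denotes the RER function of $(X_1,T_1^*)$.

Let $\Lambda$ be the set of measurable functions from $[0,\tau)$ to $[0,A]$, for a given $A\ge2$. We compare them through their cumulative hazards:
$$\rho(g,g')=\sup_{u\le\tau}\Big|\int_0^u(g-g')\Big|.$$

**Definition.** A *scenario* is a sequence $e=(e_1,\dots,e_n)$ in $\Lambda$, where $e_i$ may depend measurably on $O_1,\dots,O_{i-1}$. A *dictionary* is a nonempty countable set $\mathcal E$ of scenarios, with deterministic lengths $L(e)$ such that $\sum_e\exp(-L(e))\le1$. For $\mathcal C=[1/4,3/4]^d$ and $s>0$, the *complexity* is
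$$\Omega_n=\sup_{x\in\mathcal C}\ \min_{j\in\{0,1\}}\ \inf_{e\in\mathcal E}\Big\{\Big(\frac{L(e)}n\Big)^{\frac{2s}{2s+d}}+\frac1n\sum_{i=1}^n\rho\big(\lambda_i^j(\cdot,x),e_i\big)\Big\}.$$

This is an index of resolvability in the spirit of Barron and Cover (1991). Because of the minimum over $j$, only one hazard has to be described.

We now define the estimator. Let $K$ be a kernel, and put
$$K_b=b^{-d}K(\cdot/b),\qquad h=(\log n/n)^{1/(2s+d)},\qquad \varepsilon_n=h^s,\qquad u_l=l\tau/n.$$
Fix $t\in\{u_0,\dots,u_n\}$, $x\in\mathcal C$ and a pilot bandwidth $b\in(0,1]$. For functions $G,g$ on $[0,\tau)$, define the residuals
$$R_i^j(G,g)=\mathbf 1_{\{\delta_i=j,\,Y_i<\tau\}}G(Y_i)-\int_0^{Y_i}G(u)g(u)\,du,\qquad j=0,1.$$
For a pair of working hazards $q=(q^0,q^1)\in\Lambda^2$, define a weight and a synthetic response by
$$W(q)(u)=\mathbf 1_{\{u<t\}}\exp\Big(\int_0^uq^0-\int_u^tq^1\Big),\qquad \xi_i(q)=\exp\Big(-\int_0^tq^1\Big)-R_i^1\big(W(q),q^1\big).$$

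Write $q[j,g]$ for the pair obtained by replacing $q^j$ with $g$. To each index $a=(e,j,\sigma)\in\mathcal E\times\{0,1\}\times\{-1,1\}$ we attach a pair of test functions $H_{i,a}(q)=(H^0,H^1)$:
$$H^j(u)=\mathbf 1_{\{u<t\}}\exp(-u)\int_0^u(e_i-q^j),\qquad H^{1-j}=\sigma\big\{W(q)-W(q[j,e_i])\big\}.\tag{2.1}$$
Put $\|H\|^2=\int_0^\tau\{(H^0)^2+(H^1)^2\}$. Let $\eta$ and $\kappa_0$ be the constants of Lemmas 2 and 3, and let $\kappa=\kappa_0b^d$.

**Algorithm.** Start from $w_1(a)=\frac14\exp(-L(e))$. For $i=1,\dots,n$:

*Step 1.* Choose $q_i\in\Lambda^2$, constant on each interval $[u_l,u_{l+1})$, such that
$$q_i(u_l)=\operatorname{proj}_{[0,A]^2}\Big(q_i(u_l)+\sum_aw_i(a)H_{i,a}(q_i)(u_l)\Big),\qquad 0\le l<n.\tag{2.2}$$
From now on, $H_{i,a}$ means $H_{i,a}(q_i)$.

*Step 2.* Read $O_i$ and put $Z_i(H)=K_b(x-X_i)\sum_{j=0}^1R_i^j(H^j,q_i^j)$. Set
$$w_{i+1}(a)=w_i(a)\exp\big\{\kappa\big(Z_i(H_{i,a})-\eta\|H_{i,a}\|^2\big)\big\}.$$

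*Output.*
$$\hat r_b(t,x)=\frac1n\sum_{i=1}^nK_h(x-X_i)\,\xi_i(q_i).$$

The weights are summable, and the tests are bounded and continuous in $q$. Hence (2.2) has a solution by Brouwer's theorem on $[0,A]^{2n}$. We take the lexicographically smallest one, which is a measurable function of $O_1,\dots,O_{i-1}$.

## 3 Hypotheses and main results

Let $\mathcal D=[0,1]^d$ and $s_0=\lceil s\rceil-1$. Let $\mathcal H(s,A)$ be the set of functions on $\mathcal D$ whose derivatives of orders $0,\dots,s_0$ are bounded by $A$, those of order $s_0$ being $(s-s_0)$-Hölder with constant $A$. We assume the following, almost surely and for every $i$.

- **H.** Given $\mathcal F_{i-1}$ and $X_i=x\in\mathcal D$, the variables $T_i$ and $C_i$ are independent. Their hazard rates on $[0,\tau)$ exist and belong to $\Lambda$.
- **K.** The kernel is bounded, is supported in $[-1/4,1/4]^d$ and has integral one. Its moments of orders $1,\dots,s_0$ vanish.
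- **D1.** On $\mathcal D$, we have $f_i\in\mathcal H(s,A)$ and $f_i\ge1/A$.
- **D2.** We have $\lambda_i^j(u,\cdot)\in\mathcal H(s,A)$ for $j=0,1$ and all $u<\tau$.

The letters $M$ and $c$ denote positive constants that depend only on $s,d,A,\tau_0,\tau,K$, unless we say otherwise. They may change from line to line.

### 3.1 Some comments on the hypotheses

Hypothesis H conditions on unobserved variables, so $T_i$ and $C_i$ may be dependent given $X_i$. Hypotheses D1 and D2 concern only the covariate. We require no continuity of the hazards in $u$, no stationarity and no mixing. The estimator uses $s$, $A$ and the dictionary.

### 3.2 Bandwidth selection

The best $b$ depends on the unknown $\Omega_n$, so we select it by the method of Lepski (1990). Let $\mathcal B$ be the set of $b\in\{1,1/2,1/4,\dots\}$ with $b^{2s}\ge\varepsilon_n$, and let $M_1$ be the constant in (5.6). Take the smallest $\hat b\in\mathcal B$ for which the closed intervals
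$$\hat r_b(t,x)\pm M_1b^{2s},\qquad b\in\mathcal B,\ b\ge\hat b,$$
have a common point. Put $\hat r(t,x)=\hat r_{\hat b}(t,x)$ and
$$\hat S(t|x)=\operatorname{proj}_{[0,1]}\frac{\hat r(t,x)}{\hat r(0,x)\vee A^{-1}}.$$
We compute this for $t\in\{u_0,\dots,u_n\}$ and for $x$ in the regular grid of $\mathcal C$ with mesh $1/(2n)$. Elsewhere we use a nearest grid point. Finally, $\hat m(x)=m[\hat S(\cdot|x)]$.

### 3.3 Main results

**Theorem 1.** *Let $d\ge1$ and assume H, K, D1 and D2. For every dictionary, with probability at least $1-n^{-2}$,*
$$\sup_{t\le\tau,\,x\in\mathcal C}|\hat S(t|x)-\bar S_n(t|x)|+\sup_{x\in\mathcal C}|\hat m(x)-m_n(x)|\le M\Big\{\Big(\frac{\log n}n\Big)^{\frac s{2s+d}}+\Omega_n\Big\}.\tag{3.1}$$
*For any sequence of dictionaries, (3.1) therefore holds almost surely for all large $n$.*

*If moreover $(f_i,\lambda_i^1)_{i\geq1}$ is stationary and $\alpha$-mixing with $\sum_kk\alpha(k)<\infty$, then $\sup_{\mathcal C}|\hat m-m|=O_{a.s.}(\varepsilon_n+\Omega_n)$.*

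**Corollary 1.** *Assume H, K, D1 and D2 with $d\ge1$, and let $\mathcal V\subset\{1,\dots,k\}^n$ be known. Suppose that for one unknown $j$ we have $\lambda_i^j=g_{v_i}$ for all $i$, with unknown functions $g_1,\dots,g_k$ and an unknown path $v\in\mathcal V$. For a dictionary built from $\mathcal V$ alone, the right side of (3.1) is at most*
$$M_k\Big(\frac{\log n}n+\frac{(\log|\mathcal V|)^2}{n^2}\Big)^{\frac s{2s+d}},$$
*where $M_k$ depends also on $k$.*

To show that this rate is exact, we use binary autoregressions. For $1\le p\le n$, let $\mathcal V_p$ be the set of $z\in\{0,1\}^n$ such that, for some binary coefficients,
$$z_i=c_1z_{i-1}+\dots+c_pz_{i-p}\pmod 2,\qquad p<i\le n.$$
These sets increase with $p$, and $2^p\le|\mathcal V_p|\le4^p$.

Let $\mathcal M(p_0,p_1)$ be the following model. The observations are independent, with deterministic $f_i,\lambda_i^0,\lambda_i^1$ satisfying H, D1 and D2. For each $j$, the sequence $(\lambda_i^j)_i$ switches between two unknown functions, possibly equal, along a path in $\mathcal V_{p_j}$. The value $p_j=\infty$ means that this last restriction is dropped for that $j$.

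**Theorem 2.** *Let $d\ge1$. For all large $n$ and all $p_0,p_1\in\{1,\dots,n,\infty\}$, with $p=\min(p_0,p_1,n)$,*
$$c\Big(\frac{\log n}n+\frac{p^2}{n^2}\Big)^{\frac s{2s+d}}\le\inf_{\tilde m}\sup_{\mathcal M(p_0,p_1)}\mathbb E\sup_{\mathcal C}|\tilde m-m_n|\le M\Big(\frac{\log n}n+\frac{p^2}{n^2}\Big)^{\frac s{2s+d}},$$
*where the infimum is over all estimators. The same holds for uniform estimation of $\bar S_n$. One estimator attains the upper bound for all $(p_0,p_1)$.*

When there is no covariate ($d=0$), we put $f_i=K_b=K_h=1$ and $b=1$. We write $\hat r$ for the output of the algorithm at $t=\tau$. The exponent in $\Omega_n$ is then one.

**Theorem 3.** *Let $d=0$. Under H, for every dictionary,*
$$\mathbb E|\hat r-\bar S_n(\tau)|\le M\big(n^{-1/2}+\mathbb E\,\Omega_n\big).$$
*For large $n$, the minimax mean absolute error for $\bar S_n(\tau)$ over $\mathcal M(p_0,p_1)$ lies between two constant multiples of $n^{-1/2}+p/n$.*

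**Remark 1.** The term $p^2/n^2$ is the one that measures the dependence. The independent-data rate holds if and only if $p=O(\sqrt{n\log n})$ in Theorem 2, and $p=O(\sqrt n)$ in Theorem 3. The three models $\mathcal M(p,p)$, $\mathcal M(p,\infty)$ and $\mathcal M(\infty,p)$ have the same rate. Once one hazard is simple, knowing that the other is equally simple improves only the constant.

## 4 Examples

### 4.1 Failure of the Kaplan–Meier estimator

Let the observations be independent and alternate between the laws $P_+$ and $P_-$ of Lemma 6, with a constant $\psi>0$. The empirical sub-distribution functions converge uniformly to those of $(P_++P_-)/2=P_*$. By continuity of the product integral, the Kaplan–Meier estimator converges to $S_*$. The target converges to $(S_++S_-)/2$, which is different. Thus a hidden path of period two already causes inconsistency, whereas $\hat S$ and $\hat m$ converge at the rate $\varepsilon_n$.

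### 4.2 Environments that do not change the rate

Under H, K, D1 and D2, with a fixed number $k\ge2$ of regimes, Corollary 1 gives the rate $\varepsilon_n$ in the cases below. The condition is needed for only one of the two hazards.

- **No variation.** The hazard may depend on $x$ but not on $i$. This covers identically distributed censoring of lifetimes driven by an arbitrary environment.
- **Changes at unknown dates.** With at most $N$ changes, $\log|\mathcal V|\le(N+1)\log(kn)$. Hence $N=O(\sqrt{n/\log n})$ is allowed.
- **An unknown staff rota.** If the path has an unknown period at most $N$ and an unknown pattern, then $\log|\mathcal V|\le(N+1)\log k$. Hence $N=O(\sqrt{n\log n})$ is allowed.
- **Reaction to past outcomes.** The regime is an unknown function of the last $N$ censoring indicators, with $N$ fixed. The proof of Corollary 1 applies with $\mathcal V$ replaced by the $k^{2^N}$ possible rules.

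The union of these four dictionaries, with $\log4$ added to each length, handles all the cases at once.

### 4.3 Discussion

Theorem 2 shows that no better function of $n$ and $|\mathcal V|$ can replace the bound of Corollary 1. Remark 2 shows that the lower bound also holds for most sets of a given size. A particular structured set may still allow a faster rate.

Our model does not contain that of Bouhadjera and Ould Saïd, because we require bounded hazards and conditional design densities. We make no claim of computational efficiency, since the algorithm sums over the dictionary and solves a fixed point problem.

## 5 Technical lemmas and proofs

In Lemmas 1–4 we assume H, K, D1 and D2, and $t,x,b$ are fixed. These lemmas also hold for $d=0$, on reading $b^d=1$ and $b^s=0$.

Write $\mathbb E_{i-1}$ for expectation given $\mathcal F_{i-1}$, and put $y_i(u,x')=\exp\{-\int_0^u(\lambda_i^0+\lambda_i^1)(v,x')dv\}$. By H, for bounded $\mathcal F_{i-1}$-measurable $G$ and $g$,
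$$\mathbb E_{i-1}[R_i^j(G,g)\mid X_i=x']=\int_0^\tau G(u)\,y_i(u,x')\{\lambda_i^j(u,x')-g(u)\}\,du.\tag{5.1}$$
By K and Taylor's formula, every $\varphi$ in a fixed Hölder ball of order $s$ satisfies
$$\Big|\int K_b(x-x')\varphi(x')\,dx'-\varphi(x)\Big|\le Mb^s.\tag{5.2}$$
By D1 and D2, this applies to $f_i$, to $f_iy_i(u,\cdot)$ and to $f_iy_i(u,\cdot)\lambda_i^j(u,\cdot)$, uniformly in $i$ and $u$.

Below, $y_i$ and $\lambda_i^j$ are evaluated at $x$. Define
$$\langle H\rangle_i=f_i(x)\sum_{j=0}^1\int_0^\tau H^jy_i(\lambda_i^j-q_i^j),$$
$$F_i(q)=\exp\Big(-\int_0^tq^1\Big)-\int_0^tW(q)\,y_i(\lambda_i^1-q^1).$$
By (5.1), $F_i(q)$ is the conditional mean of $\xi_i(q)$ at $X_i=x$. We must control the biases $B_i=F_i(q_i)-S_i(t|x)$. All the tests (2.1) are bounded by $M$, are $M$-Lipschitz on $[0,t)$, and vanish on $[t,\tau)$.

**Lemma 1.** *For both $j=0$ and $j=1$,*
$$B_i=(2j-1)\int_0^t\big\{W(q_i)-W(q_i[j,\lambda_i^j])\big\}\,y_i\,(\lambda_i^{1-j}-q_i^{1-j}).$$

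*Proof.* On $(0,t)$, the derivative of $W(q)y_i$ is $W(q)y_i(q^0+q^1-\lambda_i^0-\lambda_i^1)$. Integrating it gives a second expression for $F_i$:
$$F_i(q)=y_i(t)\exp\Big(\int_0^tq^0\Big)+\int_0^tW(q)\,y_i(\lambda_i^0-q^0).$$
The first expression equals $S_i(t|x)$ when $q^1=\lambda_i^1$, and the second does when $q^0=\lambda_i^0$. Hence $B_i=F_i(q_i)-F_i(q_i[j,\lambda_i^j])$ for both $j$. Compute this difference with the first expression if $j=0$, and with the second if $j=1$. ∎

The next lemma shows that a scenario close to one hazard detects the bias, whatever the other hazard is.

**Lemma 2.** *There is a constant $\eta\in(0,1]$ such that, for every $a=(e,j,\sigma)$ and every value of $q_i\in\Lambda^2$,*
$$\langle H_{i,a}\rangle_i-2\eta\|H_{i,a}\|^2\ge\sigma(2j-1)f_i(x)B_i-M\rho(\lambda_i^j,e_i).$$

*Proof.* Put $\rho=\rho(\lambda_i^j,e_i)$ and
$$\Delta(u)=\int_0^u(e_i-q_i^j),\qquad Q=\Delta(t)^2+\int_0^t\Delta^2 .$$
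For $u<t$, the logarithms of $W(q_i)(u)$ and $W(q_i[j,e_i])(u)$ are bounded and differ by at most $|\Delta(u)|+|\Delta(t)|$. Therefore $\|H_{i,a}\|^2\le MQ$.

Let $\phi(u)=\exp(-u)y_i(u)$. Then $-\phi'\ge\phi\ge\exp\{-(1+2A)\tau\}$ almost everywhere. Component $j$ contributes to $\langle H_{i,a}\rangle_i$ the factor $f_i(x)$ times
$$\int_0^t\phi\Delta\Delta'+\int_0^t\phi\Delta\,(\lambda_i^j-e_i).$$
The first integral equals $\frac12\phi(t)\Delta(t)^2-\frac12\int_0^t\phi'\Delta^2$, which is at least $cQ$. Since $\phi\Delta$ is bounded and Lipschitz, integration by parts bounds the second in absolute value by $M\rho$.

In component $1-j$, replacing $e_i$ by $\lambda_i^j$ changes the test by at most $M\rho$, uniformly in $u$. By Lemma 1, this component contributes $\sigma(2j-1)f_i(x)B_i$, up to $M\rho$. Since $1/A\le f_i(x)\le A$, we obtain
$$\langle H_{i,a}\rangle_i\ge cQ+\sigma(2j-1)f_i(x)B_i-M\rho .$$
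It remains to choose $\eta$ so small that $2\eta\|H_{i,a}\|^2\le cQ$. ∎

**Lemma 3.** *There is a constant $\kappa_0>0$ such that, for $\kappa=\kappa_0b^d$ and $H=\pm H_{i,a}$,*
$$\mathbb E_{i-1}\exp\{\kappa(Z_i(H)-\eta\|H\|^2)\}\le1+\kappa\langle H\rangle_i+M\kappa b^{2s}.$$

*Proof.* By (5.1) and (5.2),
$$|\mathbb E_{i-1}Z_i(H)-\langle H\rangle_i|\le Mb^s\|H\|.$$
Given $\mathcal F_{i-1}$ and $X_i\in\mathcal D$, the sub-densities of $Y_i$ on $[0,\tau)$ are at most $A$. Hence the conditional second moment of each residual is at most $M\|H\|^2$, and $\mathbb E_{i-1}Z_i(H)^2\le Mb^{-d}\|H\|^2$. Also $|Z_i(H)|\le Mb^{-d}$ and $\|H\|\le M$.

Put $V=\kappa(Z_i(H)-\eta\|H\|^2)$. For small $\kappa_0$ we have $|V|\le1$, so that $\exp V\le1+V+V^2$. This gives
$$\mathbb E_{i-1}\exp V\le1+\kappa\langle H\rangle_i+\kappa\big\{Mb^s\|H\|-(\eta-M\kappa_0)\|H\|^2\big\}.$$
Take $M\kappa_0\le\eta/2$ and maximize the last brace over $\|H\|$. ∎

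**Lemma 4.** *Let $\zeta>0$. With probability at least $1-2\exp(-\zeta)$, simultaneously for all $e\in\mathcal E$ and $j\in\{0,1\}$,*
$$\Big|\sum_{i=1}^nf_i(x)B_i\Big|\le M\Big\{\frac{L(e)+\zeta+1}{b^d}+nb^{2s}+\sum_{i=1}^n\rho(\lambda_i^j,e_i)\Big\}.$$

*Proof.* Put $\Phi_i=\sum_aw_i(a)$ and $\bar H_i=\sum_aw_i(a)H_{i,a}$. By (2.2), $\bar H_i^j(u_l)>0$ forces $q_i^j(u_l)=A$, and $\bar H_i^j(u_l)<0$ forces $q_i^j(u_l)=0$. Consequently
$$\bar H_i^j(u_l)\{\lambda_i^j(u)-q_i^j(u)\}\le0,\qquad u\in[u_l,u_{l+1}).$$
Since $t$ is a grid point, $\bar H_i^j$ varies by at most $M\Phi_i/n$ on each of these intervals. As $f_iy_i\ge0$, it follows that $\langle\bar H_i\rangle_i\le M\Phi_i/n$.

By Lemma 3 and the linearity of $\langle\cdot\rangle_i$,
$$\mathbb E_{i-1}\Phi_{i+1}\le\Phi_i\{1+M\kappa(b^{2s}+n^{-1})\}.$$
Since $\Phi_1\le1$, we get
$$\mathbb E\,\Phi_{n+1}\le\exp\{M\kappa(nb^{2s}+1)\}.\tag{5.3}$$

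Consider also
$$\Phi'=\sum_aw_1(a)\exp\Big\{\kappa\sum_{i=1}^n\big(\langle H_{i,a}\rangle_i-Z_i(H_{i,a})-\eta\|H_{i,a}\|^2\big)\Big\}.$$
Apply Lemma 3 to $-H_{i,a}$, use $1+v\le\exp v$, and condition successively. This shows that $\mathbb E\,\Phi'$ obeys the bound (5.3) too.

By Markov's inequality, with probability at least $1-2\exp(-\zeta)$, both $\Phi_{n+1}$ and $\Phi'$ are at most $\exp\{\zeta+M\kappa(nb^{2s}+1)\}$. On this event, keep only the term of index $a$ in each sum and multiply the two inequalities. The variables $Z_i$ cancel, and for every $a$ we obtain
$$\sum_{i=1}^n\big(\langle H_{i,a}\rangle_i-2\eta\|H_{i,a}\|^2\big)\le\frac{2(L(e)+\log4+\zeta)}\kappa+M(nb^{2s}+1).$$
Lemma 2, used with both signs $\sigma$, completes the proof. ∎

**Lemma 5.** *Under the stationarity and mixing assumptions of Theorem 1, $\sup_{\mathcal C}|m_n-m|=O_{a.s.}(\varepsilon_n)$.*

*Proof.* Here the constants may depend on the mixing coefficients. Put $g_{\ell,i}(x)=f_i(x)\mu_\ell(S_i(\cdot|x))$. These functions lie in a fixed Hölder ball, and $g_{2,i}\ge1/(A\tau^2)$. Moreover
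$$m_n=\sum_ig_{1,i}\Big/\sum_ig_{2,i},\qquad m=\mathbb Eg_{1,1}/\mathbb Eg_{2,1}.$$
It therefore suffices to bound $U_n/n$, where $U_n=\sum_{i\le n}(g_{\ell,i}-\mathbb Eg_{\ell,1})$.

A sum of $N$ consecutive bounded centred variables with $\sum k\alpha(k)<\infty$ has fourth moment at most $MN^2$ (Rio, 2017, Theorem 2.1). The maximum of the partial sums then satisfies a bound of the same form (Móricz, 1976). Integrating over $x$ gives $\mathbb E\max_{n\le N}\|U_n\|_{L^4(\mathcal D)}^4\le MN^2$.

The Borel–Cantelli lemma along $N=2^l$ yields $\|U_n\|_{L^4(\mathcal D)}=O_{a.s.}(\sqrt n\log n)$. By (5.2) and Hölder's inequality,
$$\sup_{\mathcal C}|U_n|/n\le Mh^s+Mh^{-d/4}\|U_n\|_{L^4(\mathcal D)}/n=O_{a.s.}(\varepsilon_n),$$
because $\varepsilon_n=h^{-d/2}(\log n/n)^{1/2}$. ∎

**Proof of Theorem 1.** The working hazards $q_i$ are $\mathcal F_{i-1}$-measurable. Thus (5.1), and (5.2) with bandwidth $h$, give
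$$\big|\mathbb E_{i-1}[K_h(x-X_i)\xi_i(q_i)]-f_i(x)\{S_i(t|x)+B_i\}\big|\le Mh^s.\tag{5.4}$$
The variables $K_h(x-X_i)\xi_i(q_i)$ and their conditional variances are bounded by $Mh^{-d}$. By the martingale Bernstein inequality (Freedman, 1975), with probability at least $1-2\exp(-\zeta)$ their conditionally centred average is bounded in absolute value by
$$M\big\{(\zeta/nh^d)^{1/2}+\zeta/(nh^d)\big\}.$$

The estimator uses polynomially many triples $(t,x,b)$. Take $\zeta$ to be a large enough multiple of $\log n$, and combine the last bound with (5.4) and Lemma 4. With probability at least $1-n^{-2}$, for all these triples and all $e,j$,
$$|\hat r_b(t,x)-r_n(t,x)|\le M\Big\{\varepsilon_n+b^{2s}+\frac{L(e)+\log n}{nb^d}+\frac1n\sum_{i=1}^n\rho\big(\lambda_i^j(\cdot,x),e_i\big)\Big\}.\tag{5.5}$$

We work on this event. Let $b\in\mathcal B$ satisfy $b^{2s}>\Omega_n$. For each $x$ there are $e$ and $j$ such that $L(e)/n\le b^{2s+d}$ and the last term of (5.5) is at most $b^{2s}$. Also $\varepsilon_n\le b^{2s}$, which implies $b\ge h$ and hence $\log n/n\le b^{2s+d}$. For a constant $M_1$ we therefore have
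$$|\hat r_b(t,x)-r_n(t,x)|\le M_1b^{2s}.\tag{5.6}$$

If $\Omega_n\ge1$, then (3.1) holds because its left side is bounded. Otherwise, let $b_*$ be the smallest $b\in\mathcal B$ with $b^{2s}>\Omega_n$. Then $b_*^{2s}\le4^s(\varepsilon_n\vee\Omega_n)$.

By (5.6), all the intervals of Section 3.2 with $b\ge b_*$ contain $r_n(t,x)$. Hence $\hat b\le b_*$, and the intervals of indices $\hat b$ and $b_*$ meet. It follows that $|\hat r-r_n|\le3M_1b_*^{2s}$ on the grid. Since $r_n(0,x)\ge1/A$ and $\bar S_n\le1$, we get $|\hat S-\bar S_n|\le6AM_1b_*^{2s}$ there.

The function $\bar S_n$ is Lipschitz in $t$ and $(s\wedge1)$-Hölder in $x$. Leaving the grid thus costs at most $Mn^{-(s\wedge1)}\le M\varepsilon_n$. The Lipschitz property of $m[\cdot]$ now gives (3.1). The remaining assertions follow from the Borel–Cantelli lemma and Lemma 5. ∎

**Proof of Corollary 1.** The cumulative hazards of elements of $\Lambda$ vanish at zero and are $A$-Lipschitz. By the classical entropy bound for Lipschitz functions, $(\Lambda,\rho)$ has an $n^{-1/2}$-net $\mathcal N$ with $\log|\mathcal N|\le M\sqrt n$.

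Take the scenarios $(\gamma_{v_i})_{i\le n}$ with $v\in\mathcal V$ and $\gamma_1,\dots,\gamma_k\in\mathcal N$. Give each the length $\log|\mathcal V|+k\log|\mathcal N|$. At each $x$, approximate the functions $g_l(\cdot,x)$ by elements of $\mathcal N$. This gives
$$\Omega_n\le\Big(\frac{\log|\mathcal V|+Mk\sqrt n}n\Big)^{\frac{2s}{2s+d}}+n^{-1/2},\tag{5.7}$$
and the claim follows. ∎

We turn to the lower bounds. Put $t_1=\max(\tau_0,2\tau/3)$, and for a time $t$ write $u=(t-t_1)_+$. Let $X$ be uniform on $\mathcal D$, and let $\psi:\mathcal D\to[0,1/2]$.

Denote by $P_\pm$ and $P_*$ the laws of one observation when $T$ and $C$ are independent given $X$ and both have hazard rate, respectively,
$$(1\pm\psi(x))\mathbf 1_{\{t\ge t_1\}},\qquad\{1-\psi(x)\tanh(2\psi(x)u)\}\mathbf 1_{\{t\ge t_1\}}.$$
Let $S_\pm$ and $S_*$ be the corresponding survival functions of $T$. All these hazards satisfy H and D2 when the Hölder norm of $\psi$ is small enough.

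**Lemma 6.**

(i) *We have $dP_\pm=(1\pm g)\,dP_*$, where $\int g\,dP_*=0$ and $\chi:=\int g^2dP_*\le M\int\psi^2$.*

(ii) *We have $S_*-\frac12(S_++S_-)\ge c\psi^2u^2$.*

(iii) *If $S\le S'$ are survival functions equal to one on $[0,t_1]$, then $m[S']-m[S]\ge c\int_0^\tau(S'-S)$.*

*Proof.* (i) Under $P_\pm$, given $X=x$, we have $\mathbb P(Y\ge t)=\exp\{-2(1\pm\psi)u\}$ for $t\le\tau$. The average of these two functions is $\exp(-2u)\cosh(2\psi u)$, which is the corresponding probability under $P_*$. Under all three laws, $\delta$ is a fair coin given $X$ and $Y$, when $Y<\tau$. Hence $P_*=(P_++P_-)/2$.

The sub-densities $(1\pm\psi)\exp\{-2(1\pm\psi)u\}$ on $[t_1,\tau)$ are bounded below and differ by at most $M\psi$. The same is true of the atoms at $\tau$. Thus $|g|\le M\psi(X)$.

(ii) We have $S_*=\exp(-u)\sqrt{\cosh2\psi u}$ and $(S_++S_-)/2=\exp(-u)\cosh\psi u$. The claim follows from $\cosh2v-\cosh^2v=\sinh^2v$.

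(iii) By the definition of $m[\cdot]$,
$$m[S']-m[S]=\frac1{\mu_2(S')}\int_{t_1}^\tau\frac{2m[S]-t}{t^3}\,(S'-S)(t)\,dt .$$
Under $S$ we have $T^*\ge t_1$, so $m[S]\ge t_1$ and $2m[S]-t\ge\tau/3$. ∎

**Lemma 7** (Alon et al., 1992). *For $4\le p\le n$ there is a random path $z\in\mathcal V_p$ whose signs $v_i=(-1)^{z_i}$ satisfy, for every nonempty $I\subset\{1,\dots,n\}$,*
$$|\beta_I|\le2n2^{-p},\qquad\text{where }\beta_I=\mathbb E\prod_{i\in I}v_i .$$

*Proof.* Choose the characteristic polynomial of the recurrence uniformly among the irreducible polynomials of degree $p$ over $\mathbb F_2$. There are at least $2^p/(2p)$ of them. Independently, choose $z_1,\dots,z_p$ uniformly.

The sum $\sum_{i\in I}z_i$ is a linear form in $z_1,\dots,z_p$. Its coefficients are those of the remainder of $\sum_{i\in I}w^{i-1}$ modulo the chosen polynomial. It is therefore a fair coin unless this remainder is zero. A nonzero polynomial of degree less than $n$ has at most $n/p$ irreducible factors of degree $p$, which gives the bound. ∎

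**Proof of Theorem 2.**

*Upper bound.* Take the union of the dictionaries of Corollary 1 for $\mathcal V_1,\dots,\mathcal V_n$, adding $l\log2$ to the lengths in the $l$-th one. This is a dictionary, and it does not depend on $(p_0,p_1)$. If one of $p_0,p_1$ is finite, then (5.7) holds with $\log|\mathcal V|$ replaced by $p\log8$. Theorem 1 gives the result, since the loss is bounded on the exceptional event. If both are infinite, then $p=n$ and boundedness suffices.

*Lower bound.* It is enough to treat $m_n$, because $m[\cdot]$ is Lipschitz. Fix a smooth function $\varphi$ with values in $[0,1]$, supported in $[-1/4,1/4]^d$, with $\varphi(0)=1$. For $x_0\in\mathcal C$ and $b\le1$, put
$$\psi(x)=c_0b^s\varphi((x-x_0)/b).$$
Its Hölder norm is at most $Mc_0$, and $\int\psi^2\le c_0^2b^{2s+d}$. We take $c_0$ to be a small constant.

*The term $\log n/n$.* Take $b=h$ and $N\ge ch^{-d}$ centres whose bumps have disjoint supports. Consider the $N$ corresponding i.i.d. models $P_+$, together with the model $\psi=0$. They belong to every $\mathcal M(p_0,p_1)$.

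By Lemma 6(iii), their RER functions are pairwise at uniform distance at least $cc_0h^s$. We compare densities as in Lemma 6(i) and bound the Kullback divergence by the chi-square divergence. The divergence of each sample law from that of $\psi=0$ is then at most $Mc_0^2nh^{2s+d}$, which is at most $\frac1{10}\log N$ for small $c_0$ and large $n$.

Under this divergence bound, the minimax risk is at least a constant times the separation (Tsybakov, 2009, Theorem 2.5). It is therefore at least $c\varepsilon_n$. This settles the case $p<\sqrt n$.

*The term $p^2/n^2$.* Let $p\ge\sqrt n$, and take one bump with $b^{2s+d}=p/n$. For small $c_0$, Lemma 6(i) gives $(1+\chi)^n\le2^{p/2}$.

We compare $P_*^{\otimes n}$ with the mixture of the laws $\bigotimes_iP_{v_i}$, where $v$ is given by Lemma 7. All these laws belong to $\mathcal M(p,p)\subset\mathcal M(p_0,p_1)$. The likelihood ratio of the mixture is
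$$\mathbb E_v\prod_{i=1}^n\{1+v_ig(O_i)\}=1+\sum_{I\ne\emptyset}\beta_I\prod_{i\in I}g(O_i).$$
The terms are orthogonal under $P_*^{\otimes n}$. The chi-square divergence is therefore
$$\sum_{I\ne\emptyset}\beta_I^2\chi^{|I|}\le4n^24^{-p}(1+\chi)^n\le4n^22^{-3p/2}.\tag{5.8}$$
For large $n$, the total variation distance is thus at most $0.1$.

Put $\psi_0=\psi(x_0)$ and $\bar v=n^{-1}\sum_iv_i$. Along the path $v$,
$$\bar S_n(t|x_0)=\tfrac12(S_++S_-)(t|x_0)-\bar v\exp(-u)\sinh(\psi_0u).$$
By Lemma 7, $\mathbb E\bar v^2\le n^{-1}+2n2^{-p}$, whereas $\psi_0\ge c_0(p/n)^{1/2}\ge c_0n^{-1/4}$. The last term of the display is thus $o(\psi_0^2)$ in probability, uniformly in $t$ and $p$.

By Lemma 6(ii) and (iii), and the Lipschitz property of $m[\cdot]$, there is $D=c\psi_0^2$ such that, for large $n$ and with probability at least $0.9$ over $v$,
$$m[S_*(\cdot|x_0)]-m_n(x_0)\ge2D .$$

Given an estimator, let $E$ be the event $\{|\tilde m(x_0)-m[S_*(\cdot|x_0)]|\ge D\}$. If $P_*^{\otimes n}(E)\ge0.4$, the risk under $P_*^{\otimes n}$ is at least $0.4D$. Otherwise, the complement of $E$ has probability at least $0.5$ under the mixture. The error is then at least $D$ with mixture probability at least $0.4$.

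In both cases the maximal risk is at least $0.4D\geq c(p/n)^{2s/(2s+d)}$. The larger of the two lower bounds gives the theorem. ∎

**Remark 2.** Let $\sqrt n\le p\le n$. Replace $\mathcal V_p$ by a list of $2^p$ independent uniform paths, and let $v$ be uniform on the list. On average over the list, $\beta_I^2$ equals $2^{-p}$ and $\mathbb E_v\bar v^2$ equals $1/n$. The left side of (5.8) then has mean at most $2^{-p/2}$. By Markov's inequality, the lower bound holds for a proportion of these lists that tends to one.

**Proof of Theorem 3.** We have
$$\hat r-\bar S_n(\tau)=\frac1n\sum_{i=1}^n\{\xi_i(q_i)-\mathbb E_{i-1}\xi_i(q_i)\}+\frac1n\sum_{i=1}^nB_i .$$
The first average has bounded martingale increments, so its mean absolute value is at most $Mn^{-1/2}$. By Lemma 4, the second exceeds $M\{\Omega_n+(\zeta+1)/n\}$ in absolute value with probability at most $2\exp(-\zeta)$. Integrating over $\zeta$ proves the first assertion. With the dictionary of Theorem 2, (5.7) gives the upper bound $M(n^{-1/2}+p/n)$.

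For the lower bound, $\psi$ is now a constant. The i.i.d. models $P_+$ with $\psi=0$ and $\psi=c_0n^{-1/2}$ have Kullback divergence at most $Mc_0^2$. Their targets differ by at least $cc_0n^{-1/2}$, so the two-point bound gives the order $n^{-1/2}$.

For $p\ge\sqrt n$, take $\psi=c_0(p/n)^{1/2}$. Then (5.8) and the bound on $\bar v$ hold unchanged. By Lemma 6(ii), $S_*(\tau)-\bar S_n(\tau)\ge c\psi^2$ with probability at least $0.9$ over $v$, for large $n$. The testing argument that ends the proof of Theorem 2 gives the order $p/n$. ∎
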